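# PAC Learning of Large Compositions of Metastable Arbiter PUFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physically Unclonable Functions (PUFs) built from arbiter chains base their security on the number $k$ of chains. The known learning guarantees for XOR and Interpose PUFs deteriorate exponentially in $k$, and the attacks that scale better are heuristic. This paper proves that the metastability of the arbiters removes the exponential dependence. We assume independent centered Gaussian delays, arbiters whose output turns gradually into a fair coin near a tie, and an attacker who may choose and repeat challenges. The ratio $M$ between the spread of the delay differences and the arbiter noise is polynomially bounded. We show that an $n$-stage XOR arbiter PUF with $k=O(M\log n)$ chains is then PAC learnable in polynomial time, under every challenge distribution that is independent of the delays. For Gaussian noise, this is the whole range in which the device repeats its own responses with inverse polynomial advantage. Public invertible input transformations and majority votes of polynomial size do not prevent the attack. Suppose in addition that the noise has Gaussian tails, $M\ge\ln n$, and $k=O(M)$. Then, for an arbitrary unknown function combining the chains, we compute a list of polynomial size that approximates the delay vector of every chain of inverse polynomial influence. Under these assumptions and without a final vote, we also learn the Interpose PUF with error at most four times its own error rate plus $\varepsilon$.

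**Keywords:** Arbiter PUF, XOR PUF, Interpose PUF, Metastability, PAC Learning, Reliability-Based Attacks

## 1 Introduction

A single arbiter PUF computes a linear threshold function of a public transformation of its challenge [11], and is therefore easy to model. Designers have responded by composing many chains. The XOR arbiter PUF [17] outputs the parity of $k$ chains. The Lightweight Secure PUF [12] additionally feeds each chain with a different transformation of the challenge. The Interpose PUF [13] inserts the output of one XOR PUF into the challenge of another. Majority votes keep such devices stable for large $k$, and have been proposed as a way to obtain exponential security at polynomial cost [20].

Ganji, Tajik, and Seifert [6] asked for modeling attacks with guaranteed accuracy and confidence. They observed that an arbiter of finite precision distinguishes only $M$ delay values, and represented a chain by an automaton of size polynomial in $n$ and $M$. They noted that this extends to the XOR of a *constant* number of chains. Later guarantees for XOR and Interpose PUFs have the same restriction [7, 4]. In learning theory, a function of $k$ halfspaces can be learned with queries under product distributions in time $(nk/\varepsilon)^{O(k)}$ [8], and from arbitrary random examples in time $2^{\sqrt n(\log n)^{O(k)}}$ [1].

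Experiments suggest that much more is possible. Delvaux and Verbauwhede [5] modeled a chain from the repeatability of its responses. Becker [2] used this information to attack the chains of an XOR PUF one at a time, and Tobisch, Aghaie, and Becker [18] extended the approach to the Interpose PUF. Sayadi et al. [16] obtained similar information from neighboring challenges. The idea that unreliable responses reveal individual chains is due to these works. Their attacks, like the splitting attack in [19], rely on non-convex optimization without a convergence guarantee. This leaves open whether a sufficiently large composition is secure.

We answer this question using the metastable challenges, which are stabilized or discarded in [6]. The difficulty is that an unreliable response does not identify the chain that caused it, and it is often caused by several chains together. We resolve this by exchanging coordinates between two unreliable challenges. If both are ties of the same chain, the two new challenges are ties with noticeable probability, and otherwise this is much less likely. The test is in the spirit of linearity testing [3].

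All of our results assume the Gaussian delays and graded metastability of Section 2, polynomially bounded parameters, and chosen, repeatable challenges. Our contributions are the following.

**Extraction of the chains behind an arbitrary combiner.** One non-adaptive algorithm outputs a list of polynomial size containing an approximation of every *exposed* delay vector (Theorem 1). Informally, a chain is exposed if a tie in it turns the response into a fair coin with inverse polynomial probability. The algorithm knows neither the combiner nor the law of the noise.

**PAC learning of XOR arbiter PUFs with polynomially many chains.** We learn in polynomial time for all $k=O(M\log n)$, also with input transformations and with votes before and after the XOR (Corollary 1). Since $M$ may be any polynomial, $k$ may be much larger than $n$. To our knowledge, no guarantee polynomial in $k$ has been published before.

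**Learning of Interpose PUFs and other non-linear combiners.** For noise with Gaussian tails, $M\ge\ln n$, $k=O(M)$, and no final vote, we learn the Interpose PUF and every combiner of constant degree over $\mathbb F_2$. The error is at most a constant multiple of the device's own error rate, plus $\varepsilon$ (Corollary 2).

## 2 Notation and preliminaries

Throughout, $C\ge2$ is a fixed integer and $n$ is sufficiently large. Implicit constants and the degrees of polynomials may depend on $C$. The Euclidean norm is denoted by $|\cdot|$.

### 2.1 Compositions of Arbiter PUFs

Let $\mathcal X=\{\pm1\}^n\times\{1\}$. In the additive delay model [11], the delay difference of a chain is a linear form in the vector $x\in\mathcal X$ with $x_i=\prod_{t\ge i}(1-2c_t)$, where $c\in\{0,1\}^n$ is the challenge. To allow input transformations, we give chain $l\in\{1,\dots,k\}$ an arbitrary public bijection $X_l:\{0,1\}^n\to\mathcal X$ that is efficiently computable in both directions.

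Put $n'=\lceil n/2\rceil$. For $x=X_l(c)$ and $u\in\{\pm1\}$, define
$$\Delta'_l(c)=\sum_{i=1}^{n'}w'_{l,i}x_i,\qquad \Delta''_l(c)=\sum_{i=n'}^{n+1}w''_{l,i}x_i,$$
$$\Delta_{l,u}(c)=u\Delta'_l(c)+\Delta''_l(c)=\langle w_{l,u},x\rangle .$$
All $w'_{l,i}$ and $w''_{l,i}$ are independent centered Gaussians with variances in $[1/C,C]$. Thus $\Delta_{l,u}$ is the delay difference of a chain with the bit $u$ interposed in the middle of its challenge. An ordinary chain uses only $\Delta_{l,+1}$, with its middle weight written as a sum of two.

We call $v=(l,u)$ a *race*, and $w_v\in\mathbb R^{n+1}$ its delay vector. An arbiter turns each race into a bit $b_v\in\{\pm1\}$. The response is $G(c,b)\in\{\pm1\}$, where the *combiner* $G$ is any function fixed independently of the delays. The noiseless response $f(c)$ is obtained by setting $b_v=\operatorname{sign}\Delta_v(c)$ for all $v$.

The XOR PUF has $G=\prod_l b_{l,+1}$. The Interpose PUF has non-empty sets of upper and lower chains, and
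$$G=\prod_{l\text{ lower}}b_{l,u},\qquad\text{where } u=\prod_{l\text{ upper}}b_{l,+1}.$$
Over $\mathbb F_2$, these combiners have degree one and two, respectively.

### 2.2 Metastability

The bit $b_v$ differs from $\operatorname{sign}\Delta_v(c)$ with probability $q(|\Delta_v(c)|)\le1/2$, independently over races and evaluations. The function $q$ may depend on the race. We assume that for some $\gamma>0$ and all $0\le s\le t$,
$$q(s)\ge \tfrac12-n^Cs,\tag{A1}$$
$$q(t)\le q(s)\,e^{-(t-s)/\gamma}.\tag{A2}$$
Some results also need Gaussian tails:
$$q(s)\le e^{-s^2/\gamma^2}.\tag{A3}$$
We put $M=\sqrt n/\gamma$, which is the parameter $M$ of [6] up to a constant factor.

Suppose that the arbiter adds symmetric noise with a log-concave density $g$ to the delay difference. Then (A1) holds if $g(0)\le n^C$, and (A2) holds with $\gamma=1/(2g(0))$. Gaussian and uniform noise are examples. So is a majority vote over repeated runs of such an arbiter, because the median of the noise samples again has a log-concave density. In these examples (A3) holds as well, after enlarging $\gamma$ by a constant factor.

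For fixed delays, let $R(c)\in[-1,1]$ be the mean of $G(c,b)$. The device may also take a *final vote* over an odd number $r$ of evaluations. The mean $R_r(c)$ of its output then has the sign of $R(c)$ and satisfies
$$|R(c)|\le|R_r(c)|\le r|R(c)|.\tag{1}$$

**Definition 1.** A composition is *admissible* if (A1) and (A2) hold and
$$1\le M\le n^C,\qquad k\le CM\ln n,\qquad r\le n^C.$$
It is *strongly admissible* if in addition (A3) holds, $M\ge\ln n$, and $k\le CM$.

For an XOR PUF with Gaussian noise of deviation $\Theta(\gamma)$, we have $\mathbb E[R(c)^2]=e^{-\Theta(k/M)}$. Hence $k=O(M\log n)$ says exactly that two evaluations agree with probability at least $1/2+1/\mathrm{poly}(n)$.

**Definition 2.** A race $v=(j,u)$ is *exposed* if for every challenge $c$ there is an event $P_c$ with the following properties. It is determined by the values $\Delta'_l(c),\Delta''_l(c)$ with $l\ne j$, and has probability at least $n^{-C}$. On $P_c$, whatever the delays of chain $j$,
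$$|R(c)|\le2n^C|\Delta_v(c)|+e^{-(\ln n)^{5/4}}.$$

Admissibility and exposure are preserved when $C$ is increased. The *influence* of a bit is the probability that flipping it changes $G$, for uniformly random bits.

**Lemma 1.**

(a) *In an admissible XOR PUF, every race $(l,+1)$ is exposed.*

(b) *In a strongly admissible composition whose combiner depends only on the bits $b_{l,+1}$, every race of influence at least $n^{1-C}$ is exposed.*

(c) *In a strongly admissible Interpose PUF, every race on which the combiner depends is exposed.*

*Proof.* For (a), $|R(c)|\le1-2q(|\Delta_v(c)|)\le2n^C|\Delta_v(c)|$ holds always.

For (b) and (c), let $v=(j,u)$. Call chain $l$ *steady* if both $|\Delta_{l,\pm1}(c)|$ are at least $\gamma(\ln n)^{3/4}$. This fails with probability $O((\ln n)^{3/4}/M)=o(1)$. Since $k\le CM$, all chains $l\neq j$ are steady with probability $n^{-o(1)}$. By (A3), making their arbiters noiseless then changes $R(c)$ by at most $4ke^{-(\ln n)^{3/2}}$. It remains to show that, conditionally on steadiness, their noiseless bits make the response equal to $\pm b_v$ with probability $\Omega(n^{1-C})$.

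Negating all weights of a chain preserves steadiness. Hence the signs of the $\Delta_{l,+1}(c)$ remain independent and uniform under the conditioning, which proves (b). It also proves (c) for a lower race $(j,u)$, since the upper signs multiply to $u$ with probability $1/2$.

For an upper race, the lower XOR must take different values for $u=+1$ and $u=-1$. The two signs of a lower chain differ exactly when $|\Delta'_l|>|\Delta''_l|$. This event has probability bounded away from $0$ and $1$, also given steadiness. Thus an odd number of lower chains change sign with probability $\Omega(1)$. ∎

### 2.3 The PAC Model

The learner knows $n$, $k$, $C$, and the maps $X_l$. It may evaluate the device repeatedly on challenges of its choice, and may draw challenges from an unknown distribution $D$. It observes only the output bit. For a given $\varepsilon\ge n^{-C}$, it aims at a hypothesis $h$ with $\Pr_{c\sim D}[h(c)\ne f(c)]\le\varepsilon$. The confidence is $1-n^{-C}$, taken over the delays, the noise, and the choices of the learner. As $C$ is arbitrary, this covers all inverse polynomial levels of accuracy and confidence.

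### 2.4 Tools

**(T1) Gaussian chaos** [10, Chapters 4 and 5]. Let $F=\sum_{t\ge0}F^{(t)}$ be the decomposition by Hermite degree of a square integrable function of a standard Gaussian vector. For $0\le s\le1$ and $p\ge2$,
$$\sum_t s^{2t}\|F^{(t)}\|_2^2\le\|F\|_{1+s^2}^2,\qquad \|F^{(t)}\|_p\le p^{t/2}\|F^{(t)}\|_2 .$$
If $F_1$ and $F_2$ depend only on orthogonal projections $\Pi_1$ and $\Pi_2$ of the vector, then
$$|\langle F_1^{(t)},F_2^{(t)}\rangle|\le\|\Pi_1\Pi_2\|^t\,\|F_1^{(t)}\|_2\|F_2^{(t)}\|_2 .$$

**(T2) Halász's inequality** [9]; see also [14]. Fix $d$ and $\delta>0$, and let $a_1,\dots,a_N\in\mathbb R^d$. Suppose that for every unit vector $e$, at least $\delta N$ of them satisfy $|\langle a_i,e\rangle|\ge1$. Then, for independent uniform signs $x_i$, the sum $\sum_i x_ia_i$ lies in any given ball of radius one with probability $O_{d,\delta}(N^{-d/2})$.

**(T3) Nets** [15]. For any distribution on $\mathbb R^{n+1}$, with probability $1-e^{-\Omega(n)}$, a sample of $n^2$ independent points meets every halfspace of measure at least $1/\ln n$.

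**(T4) Reed–Muller distance.** A polynomial of degree at most $d$ over $\mathbb F_2$ takes each value that it attains on at least a $2^{-d}$ fraction of the inputs.

## 3 Representing a Chain by Its Metastable Challenges

In this section, we fix an exposed race $v=(j,u)$ of an admissible composition. We write $w=w_v$ and identify each challenge $c$ with $x=X_j(c)\in\mathcal X$. For a large constant $B$, to be chosen in Section 4, let
$$\eta=n^{-B},\qquad \mu=n^{-C}\eta,\qquad\tau=n^{2C+2}\eta,\qquad m=\lfloor n^{1/20}\rfloor .$$
Implicit constants may depend on $B$, except in Lemmas 5 and 6.

### 3.1 The Set of Ties

For every $x$, choose $t_x$ such that the event $E_x=P_x\cap\{|\langle w,x\rangle|\le t_x\}$ has probability exactly $\mu$. The two intersected events are independent, so the second has probability at most $\eta$. Hence $t_x\le n\eta$. The set of *ties* is
$$A=\{x\in\mathcal X: E_x\text{ occurs}\}.$$

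The learner cannot recognize $A$. Instead, it evaluates $x$ a total of $\lceil n/\tau^2\rceil$ times, and *marks* $x$ if the average output has absolute value at most $2\tau/3$. The average is within $\tau/3$ of $R_r(x)$ except with probability $e^{-\Omega(n)}$. For $x\in A$, Definition 2 and (1) give $|R_r(x)|\le\tau/3$. Thus, whenever the average is accurate,
$$x\in A\ \Longrightarrow\ x\text{ is marked}\ \Longrightarrow\ |R(x)|\le\tau.\tag{2}$$

**Lemma 2.** *With probability $1-\exp(-n^{\Omega(1)})$, the set $A$ has density between $\mu/2$ and $3\mu/2$ in every subcube obtained by fixing $m$ of the first $n$ coordinates, and hence also in $\mathcal X$.*

*Proof.* Fix such a subcube $T$. Let $F_x$ be the indicator of $E_x$, viewed as a function of the standardized weights, and let $Y$ be the average of $F_x$ over $T$. Then $\mathbb EY=\mu$.

The function $F_x$ depends only on the $2k$ forms $\Delta'_l(x),\Delta''_l(x)$, which involve disjoint sets of weights. Let $\Pi_x$ be the projection onto their span. Then $\|\Pi_x\Pi_{x'}\|$ is the largest absolute correlation between one of these forms at $x$ and the same form at $x'$. For independent uniform $x,x'\in\mathcal X$, their images under each $X_l\circ X_j^{-1}$ are again independent and uniform. By Hoeffding's inequality, $\|\Pi_x\Pi_{x'}\|\le\rho:=n^{-1/3}$ except with probability $\exp(-\Omega(n^{1/3}))$. Conditioning on $x,x'\in T$ costs a factor $4^m$. So the fraction $\beta$ of exceptional pairs in $T^2$ is still $\exp(-\Omega(n^{1/3}))$.

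Applying (T1) with $s^2=1/\ln n$ gives
$$\|F_x^{(t)}\|_2^2\le(\ln n)^t\mu^{2-2/\ln n}=O(\mu^2)(\ln n)^t .$$
Let $p=\lceil n^{1/10}\rceil$. Averaging the last inequality of (T1) over $T^2$, we obtain
$$\|Y^{(t)}\|_2^2\le O(\mu^2)(\rho\ln n)^t+\beta,\qquad \Big\|\sum_{t>p}Y^{(t)}\Big\|_2^2\le\rho^p+\beta .$$
Consequently,
$$\Big\|\sum_{t=1}^pY^{(t)}\Big\|_p\le O(\mu)\sum_{t=1}^p(p\rho\ln n)^{t/2}+p^{1+p/2}\sqrt\beta=o(\mu).$$
By Markov's inequality, each of the two sums $\sum_{t=1}^pY^{(t)}$ and $\sum_{t>p}Y^{(t)}$ exceeds $\mu/4$ in absolute value with probability at most $e^{-p}$. A union bound over the at most $(2n)^m$ subcubes completes the proof. ∎

### 3.2 Crossing Two Challenges

A *random quadruple* is generated as follows. Draw a *seed* $x^0$ and a point $x^1$ independently and uniformly from $\mathcal X$. Let $x^2$ copy them where they agree and be uniformly random elsewhere. Finally, put $x^3=x^0+x^1-x^2\in\mathcal X$.

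Given the midpoint $z=(x^0+x^1)/2$, the pairs $(x^0,x^1)$ and $(x^2,x^3)$ are independent and identically distributed. The values $s_i=\langle w,x^i\rangle$ satisfy
$$s_0+s_1=s_2+s_3.\tag{3}$$
Three ties therefore force a fourth near-tie. A quadruple of ties has probability about $\eta^3$ rather than $\eta^4$, and the attack detects this gap.

Let $Q(z)=\Pr[x^2,x^3\in A\mid z]$ and $\lambda=\eta n^{-5C-2}/400$. For $x^0\in A$, put
$$A(x^0)=\{x^1\in A:Q((x^0+x^1)/2)\ge\lambda\}.$$
We call $x^0\in A$ *good* if $|A(x^0)|\ge\frac{49}{50}|A|$.

**Lemma 3.** *With probability $1-O(n^{-3C-1})$, at least half of the elements of $A$ are good.*

*Proof.* If $Q(z)>0$, then $|\langle w,z\rangle|\le n\eta$. The last coordinate of $z$ is one, so $\langle w,z\rangle$ has variance at least $1/C$. Hence $\nu=\Pr_z[Q(z)>0]$ has expectation $O(n\eta)$ over the delays. With probability $1-O(n^{-3C-1})$, we have $\nu\le n^{3C+2}\eta$ and the conclusion of Lemma 2 holds. In that case,
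$$\Pr[x^0,x^1\in A\text{ and }Q(z)<\lambda]=\mathbb E_z\big[Q(z)\mathbf 1_{Q(z)<\lambda}\big]\le\lambda\nu\le\mu^2/400 .$$
As $A$ has density at least $\mu/2$, this accounts for at most $1/100$ of the pairs in $A^2$. Markov's inequality gives the claim. ∎

### 3.3 Removing the Other Chains

Most marked challenges are not ties of $v$. We now show that they hardly affect the quadruples whose seed is a tie. Define
$$\psi(s)=1-e^{-|s|/\gamma},\qquad\kappa(s)=\psi(s)^{-3/4}-1.$$
We have $\kappa(s)\le(\gamma/|s|)^{3/4}$ everywhere, and $\kappa(s)\le2e^{-|s|/\gamma}$ for $|s|\ge\gamma$. Therefore,
$$\int_{\mathbb R}\kappa(s)\,ds=O(\gamma).\tag{4}$$
Moreover, (A2) gives $1-2q(|s|)\ge\psi(s)$.

**Lemma 4.** *For all $y,y'\in\mathbb R$ there is a $\sigma\ge0$ such that, for all $s\ge0$,*
$$|(1-q(s))y+q(s)y'|\ge|y|\,\psi(s-\sigma).$$

*Proof.* We may assume $y>0$. If $y'\ge0$, take $\sigma=0$. Otherwise, the left side equals $y\,|1-q(s)/q_0|$ with $q_0=y/(y-y')$. Take $\sigma=\inf\{s:q(s)\le q_0\}$. By (A2), $q(s)\le q_0e^{-(s-\sigma)/\gamma}$ for $s>\sigma$, and $q(s)\ge q_0e^{(\sigma-s)/\gamma}$ for $s<\sigma$. In both cases, $|1-q(s)/q_0|\ge\psi(s-\sigma)$. ∎

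**Lemma 5.** *With probability $1-e^{-\Omega(n)}$ over a random quadruple, the covariance matrix of the $6k$ delay differences $\Delta_{l,u}(x^i)$, $i\in\{1,2,3\}$, has smallest eigenvalue $\Omega(n)$.*

*Proof.* Fix a chain $l$ and one of the two halves of its coordinates, that is, those occurring in $\Delta'_l$ or those occurring in $\Delta''_l$. Each challenge determines a sign vector on this half. At most $2^{0.52n}$ challenges have a sign vector within Hamming distance $n/1000$ of a given vector or its negative.

Given $x^1$, each of $x^2$ and $x^3$ is distributed as if every coordinate of $x^1$ were flipped independently with probability $1/4$. At least $n/5$ flips occur except with probability $e^{-\Omega(n)}$, and each such outcome has probability at most $2^{-0.73n}$. Also, $x^2$ and $x^3$ are independent and uniform. Thus, except with probability $e^{-\Omega(n)}$, any two of the three sign vectors agree in at least $n/1000$ positions and disagree in at least $n/1000$ positions. By a union bound, this holds for all chains and both halves.

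Write the three vectors as the rows of a matrix. Up to sign, its columns have four types, any three of which are linearly independent. Any two types together form the agreement set or the disagreement set of two rows. Hence at least three types occur $n/2000$ times or more, and the Gram matrix of the rows has smallest eigenvalue $\Omega(n)$.

This bounds the covariance matrices of $(\Delta'_l(x^i))_i$ and of $(\Delta''_l(x^i))_i$. These $2k$ triples are independent. The map $(\Delta',\Delta'')\mapsto(\Delta''+\Delta',\Delta''-\Delta')$ is a multiple of an orthogonal map, and the claim follows. ∎

**Lemma 6.** *There is an integer $K$, depending only on $C$, such that over the delays and a random quadruple,*
$$\mathbb E\Big[s_1^2\cdot\mathbf 1\big\{|s_0|\le n\eta,\ |w|\le n,\ |R(x^i)|\le\tau\text{ for }i=1,2,3\big\}\Big]\le n^K\eta^{13/4}.$$

*Proof.* If $|w|\le n$, then all $|s_i|\le n^2$. The quadruples excluded in Lemma 5 therefore contribute only $e^{-\Omega(n)}$. Fix any other quadruple. Each of the $6k$ delay differences then has density $O(n^{-1/2})$ conditionally on all the others.

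Let
$$W=s_1^2\cdot\mathbf 1\{|s_0|\le n\eta,\ |s_1|,|s_2|,|s_3|\le n^2\}.$$
By (3), $W$ is a function of $s_1,s_2,s_3$. With the convention $0\cdot\infty=0$, the expectation in the lemma is at most
$$\tau^{9/4}\,\mathbb E\Big[W\prod_{i=1}^3|R(x^i)|^{-3/4}\Big].\tag{5}$$

We make the other arbiters noiseless one at a time. Order the $6k-3$ pairs $(v',i)$ with $v'\ne v$ and $i\in\{1,2,3\}$. For Boolean functions $G_1,G_2,G_3$ of $2k$ bits, let $R_{i,t}$ be the mean of $G_i$ at $x^i$ when the arbiters of the first $t$ pairs are noiseless. Define
$$Z_t=\max_{G_1,G_2,G_3}\mathbb E\Big[W\prod_{i=1}^3|R_{i,t}|^{-3/4}\Big].$$
The expectation in (5) is at most $Z_0$. We claim that
$$Z_{t-1}\le(1+O(1/M))\,Z_t.\tag{6}$$

Let $(v',i)$ be the $t$-th pair and $\Delta=\Delta_{v'}(x^i)$. Condition on the other $6k-1$ delay differences. This fixes $W$ and the two factors with index other than $i$, which are the same for $t-1$ and $t$. It also fixes the values $R^+$ and $R^-$ that $R_{i,t}$ takes for $\Delta>0$ and $\Delta<0$.

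On the event $\pm\Delta>0$, we have $R_{i,t-1}=(1-q(|\Delta|))R^\pm+q(|\Delta|)R^\mp$. Lemma 4 gives
$$|R_{i,t-1}|^{-3/4}\le|R^\pm|^{-3/4}\big(1+\kappa(|\Delta|-\sigma_\pm)\big),$$
where $\sigma_\pm$ is fixed by the conditioning. Integrating over $\Delta$ and using (4),
$$\mathbb E_\Delta|R_{i,t-1}|^{-3/4}\le\mathbb E_\Delta|R_{i,t}|^{-3/4}+O(\gamma/\sqrt n)\big(|R^+|^{-3/4}+|R^-|^{-3/4}\big).$$
Now $R^\pm$ is itself the value of $R_{i,t}$ for another Boolean function, namely $G_i$ with $b_{v'}$ fixed to $\pm1$. Multiplying by the remaining factors and taking expectations proves (6).

After the last step, only race $v$ is noisy. Then $|R_{i,6k-3}|$ equals $1$ or $1-2q(|s_i|)$, and is at least $\psi(s_i)$. Since $k\le CM\ln n$,
$$Z_0\le n^{O(1)}\,\mathbb E\Big[W\prod_{i=1}^3\psi(s_i)^{-3/4}\Big].$$

The joint density of $(s_1,s_2,s_3)$ is at most one. For $|s|\le n^2$, we have $\psi(s)^{-3/4}\le2(n^2/|s|)^{3/4}$. On this range, $\psi^{-3/4}$ has integral at most $16n^2$, and $s^2\psi(s)^{-3/4}\le2n^4$.

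By (3), $s_1^2\le3(s_0^2+s_2^2+s_3^2)$. The term $s_0^2$ contributes at most $(n\eta)^2(16n^2)^3$. For the term $s_2^2$, we integrate over $s_2$ first. The condition $|s_0|\le n\eta$ confines it to an interval of length $2n\eta$, so the contribution is at most $2n^4\cdot2n\eta\cdot(16n^2)^2$. The term $s_3^2$ is symmetric. Hence $Z_0\le n^{O(1)}\eta$. Substituting this and $\tau=n^{2C+2}\eta$ into (5) proves the lemma. ∎

### 3.4 Bounding the Remaining Ambiguity

The ties are almost orthogonal to $w$. The combiner selects among the near-ties, however, so they might be almost orthogonal to further directions. The next lemma shows that there are only constantly many such directions. Put $d_0=40(B+C+1)$.

**Lemma 7.** *Assume the conclusion of Lemma 2, and let $A'\subseteq A$ with $|A'|\ge\frac{49}{50}|A|$. Let $U\subseteq\mathbb R^{n+1}$ be a subspace such that every unit vector $e\in U$ satisfies $|\langle e,x\rangle|\le n^{-2}$ for all but a $2/\ln n$ fraction of the points $x\in A'$. Then $\dim U<d_0$.*

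*Proof.* We first show that the vectors of $U$ are spread out:

(∗) For every unit $e\in U$ and every $S\subseteq\{1,\dots,n\}$ with $|S|\le m$, some $i\le n$ outside $S$ has $|e_i|\ge1/(10n)$.

Suppose not. We may take $|S|=m$. Let $e'$ be the restriction of $e$ to $S\cup\{n+1\}$. Then $|e'|^2\ge0.99$, and $|\langle e-e',x\rangle|\le0.1$ on $\mathcal X$. The fourth moment of $\langle e',x\rangle$ is at most $3|e'|^4$. By the Paley–Zygmund inequality, $|\langle e',x\rangle|\ge|e'|/2$ for at least $3/16$ of the assignments to $S$. On the corresponding subcubes, $|\langle e,x\rangle|\ge1/3$. By Lemma 2, these subcubes contain at least $1/16$ of $A$, and thus at least $1/25$ of $A'$. This contradicts the hypothesis.

Now suppose that $U$ contains orthonormal vectors $e^1,\dots,e^{d_0}$, and let $a_i=(e^1_i,\dots,e^{d_0}_i)$. We choose $\lfloor m/d_0\rfloor$ disjoint bases of $\mathbb R^{d_0}$ among $a_1,\dots,a_n$. At each step, the unused vectors span $\mathbb R^{d_0}$ by (∗), and we take $d_0$ of them with the largest absolute determinant. By Cramer's rule, every unused vector is a combination of this basis with coefficients in $[-1,1]$. Applying (∗) again, for every unit $e\in\mathbb R^{d_0}$ some vector $a$ of the basis has $|\langle a,e\rangle|\ge1/(10nd_0)$.

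After scaling by $10nd_0$, the chosen vectors satisfy (T2) with $\delta=1/d_0$. Conditioning on the other coordinates of a uniform $x\in\mathcal X$, we get
$$\Pr\Big[\Big|\sum_{i=1}^{n+1}x_ia_i\Big|\le\sqrt{d_0}\,n^{-2}\Big]=O(m^{-d_0/2})=O(\mu/n).$$
But $\sum_ix_ia_i=(\langle e^t,x\rangle)_{t\le d_0}$. By hypothesis, the event therefore contains at least half of $A$, and has probability at least $\mu/4$. This is a contradiction. ∎

## 4 PAC-learning of Compositions of Arbiter PUFs

We now fix $B=4(K+12C+12)$, with $K$ from Lemma 6. Table 1 shows the extraction algorithm. It uses neither $G$ nor $q$, $\gamma$, or $r$, and all of its queries can be chosen in advance.

| | Algorithm $\mathcal E$ |
|---|---|
| | **Input:** $n$, $k$, $C$, the maps $X_j$, and access to the device |
| | **Output:** a list of pairs $(j,\hat w)$ |
| 1 | For each chain $j$, identify challenges with $\mathcal X$ via $X_j$, and repeat steps 2–6 a total of $N_1=n^{C+1}/\eta$ times. |
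| 2 | Draw a uniform seed $x^0$, and set $H:=0$. |
| 3 | Complete $x^0$ to a random quadruple $N_2=n^{6C+5}/\eta^2$ times, independently. |
| 4 | Whenever $x^1,x^2,x^3$ are all marked, *keep* $x^1$ and add $x^1(x^1)^{\mathsf T}$ to $H$. |
| 5 | Let $U$ be the span of the eigenvectors of $H$ with eigenvalue at most $n^{-4}$. |
| 6 | If $\dim U<d_0$, fix an orthonormal basis of $U$. Output $(j,\hat w)$ for all $\hat w\in U$ whose coordinates are multiples of $n^{-C}/d_0$ in $[-2n,2n]$. |

Table 1: Extraction algorithm $\mathcal E$.

**Theorem 1.** *For every admissible composition, $\mathcal E$ runs in polynomial time. With probability at least $1-n^{-C}$, its list contains, for every exposed race $v=(j,u)$, a pair $(j,\hat w)$ with $|\hat w-w_v|\le n^{-C}$.*

*Proof.* The time bound is immediate, since $B$ and $d_0$ are constants. The error bounds below leave room for rounding the output to $O(\log n)$ bits per coordinate.

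Fix an exposed race, and use the notation of Section 3. Except with probability $O(n^{-3C-1})$, the conclusions of Lemmas 2 and 3 hold, $|w|\le n$, and (2) holds for all queries. The good seeds then have density at least $\mu/4$. One of the $N_1$ seeds is good except with probability $e^{-n/4}$. Consider the first such seed $x^0$, with its matrix $H$ and subspace $U$.

*The subspace is small.* In a trial with $x^1\in A(x^0)$ and $x^2,x^3\in A$, the point $x^1$ is kept. For the analysis, select it with probability $\lambda/Q(z)$. The selected points are independent and uniform on $A(x^0)$. Each trial yields one with probability at least
$$\lambda\cdot\tfrac{49}{50}\cdot\tfrac\mu2\ge\eta^2n^{-6C-2}/1000 .$$
Thus at least $n^2$ points are selected, except with probability $e^{-\Omega(n)}$.

Every unit $e\in U$ has $e^{\mathsf T}He\le n^{-4}$, and so $|\langle e,x\rangle|\le n^{-2}$ for all kept points $x$. By (T3), except with probability $e^{-\Omega(n)}$, each halfspace $\{\pm\langle e,x\rangle>n^{-2}\}$ with unit $e\in U$ contains less than a $1/\ln n$ fraction of $A(x^0)$. Lemma 7 gives $\dim U<d_0$.

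*The subspace is close to $w$.* Sum the random variable of Lemma 6 over all $N_1N_2$ quadruples generated for chain $j$. The sum has expectation at most $n^{K+7C+6}\eta^{1/4}$. Except with probability $n^{-3C-1}$, it is at most $n^{K+10C+7}\eta^{1/4}$. Since $|\langle w,x^0\rangle|\le n\eta$, implication (2) shows that the sum is an upper bound on $w^{\mathsf T}Hw$. By the choice of $B$,
$$\operatorname{dist}(w,U)^2\le n^4\,w^{\mathsf T}Hw\le n^{K+10C+11}\eta^{1/4}=n^{-2C-1}.$$
Step 6 therefore outputs a vector within $n^{-C}$ of $w$.

A union bound over the $2k\le2Cn^C\ln n$ races completes the proof. ∎

By Lemma 1(b), in a strongly admissible composition of ordinary chains, Theorem 1 applies to every chain of influence at least $n^{1-C}$, whatever the combiner.

The list also contains spurious vectors. For combiners of low degree, linear algebra deals with them, provided that the training examples are filtered by reliability.

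**Theorem 2.** *Consider an admissible composition whose combiner is a polynomial of degree $d\le C$ over $\mathbb F_2$ in the bits $b_v$. Assume that all races on which it depends are exposed, and that $r=1$ if $d\ge2$. Given $d$ and $\varepsilon\ge n^{-C}$, and for every distribution $D$, a polynomial time algorithm outputs, with probability at least $1-n^{-C}$, an efficiently computable $h$ with*
$$\Pr_{c\sim D}\big[h(c)\ne f(c)\ \text{ and }\ |R(c)|\ge1-2^{1-d}+\varepsilon\big]\le\varepsilon .$$

*Proof.* Run $\mathcal E$ with $4C+1$ in place of $C$, and let $L$ be the length of its list. Each entry $(j,\hat w)$ defines a feature $\operatorname{sign}\langle\hat w,X_j(c)\rangle$. Let $\hat f$ be the combiner applied to the features that approximate its races. Then $\hat f$ is a polynomial of degree at most $d$ in the $L$ features.

Draw $\lceil((L+1)^d+n)/\varepsilon\rceil$ challenges from $D$, and estimate each $R_r(c)$ within $\varepsilon/4$. All estimates are accurate except with probability $e^{-\Omega(n)}$. Retain $c$ if the estimate has absolute value at least $1-2^{1-d}+\varepsilon/2$, and label it with the sign of the estimate. By (1), every challenge with $|R(c)|\ge1-2^{1-d}+\varepsilon$ is retained. Moreover, at a retained challenge, $G(c,b)$ differs from the label with probability at most $2^{-d}-\varepsilon/(8r)$.

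We claim that $f(c)$ and $\hat f(c)$ both equal the label of a retained $c$. Let $J$ be the set of races whose feature differs from their noiseless bit at $c$. These races have $|\Delta_v(c)|\le\sqrt{n+1}\,n^{-4C-1}$.

The noisy bits can be generated by replacing each noiseless bit, independently with probability $2q(|\Delta_v(c)|)$, by a fair coin. By (A1), all bits in $J$ are replaced except with probability
$$\beta\le4k\,n^C\sqrt{n+1}\,n^{-4C-1}\le\varepsilon/(8r).$$
Condition on a set of replaced bits that contains $J$. The bits are then uniform on a subcube, on which $G$ attains both $f(c)$ and $\hat f(c)$. By (T4), each of these two values is output with probability at least $(1-\beta)2^{-d}>2^{-d}-\varepsilon/(8r)$. Hence both equal the label.

Thus some polynomial of degree at most $d$ in the features is consistent with the retained examples, and Gaussian elimination finds such a polynomial $h$. There are at most $2^{(L+1)^d}$ candidates. For a candidate that violates the stated bound, the sample misses the event in that bound with probability at most $e^{-(L+1)^d-n}$. A union bound completes the proof. ∎

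**Corollary 1.** *Admissible XOR arbiter PUFs are PAC learnable in polynomial time. That is, for every $\varepsilon\ge n^{-C}$ and every $D$ independent of the delays, the learner achieves $\Pr_D[h\ne f]\le\varepsilon$ with probability at least $1-n^{-C}$.*

*Proof.* We have $|R(c)|\ge\prod_l\psi(\Delta_{l,+1}(c))$. By (4) and independence,
$$\mathbb E|R(c)|^{-3/4}\le(1+O(1/M))^k=n^{O(1)} .$$
The expected $D$-measure of $\{|R|<\varepsilon'\}$ is therefore at most $n^{O(1)}\varepsilon'^{3/4}$. For a suitable inverse polynomial $\varepsilon'\le\varepsilon/2$, this measure is at most $\varepsilon/2$ except with probability $n^{-C}/2$. Now apply Lemma 1(a) and Theorem 2, with $d=1$, accuracy $\varepsilon'$, and a larger constant $C$. ∎

**Corollary 2.** *Consider a strongly admissible composition with $r=1$. Suppose that it is an Interpose PUF, in which case $d=2$, or that its combiner is a polynomial of degree $d\le C$ over $\mathbb F_2$ in the bits $b_{l,+1}$. Let $\theta$ be the probability that the device errs, that is, outputs $-f(c)$, for $c\sim D$. For every $D$ and $\varepsilon\ge n^{-C}$, a polynomial time algorithm achieves*
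$$\Pr_D[h\ne f]\le2^d\theta+\varepsilon$$
*with probability at least $1-n^{-C}$.*

*Proof.* By (T4), a bit on which a polynomial of degree $d$ depends has influence at least $2^{1-d}$. Lemma 1 thus allows us to apply Theorem 2 with any inverse polynomial accuracy $\varepsilon'$. If $|R(c)|<1-2^{1-d}+\varepsilon'$, the device errs at $c$ with probability more than $2^{-d}-\varepsilon'/2$. Such challenges have $D$-measure at most $\theta/(2^{-d}-\varepsilon'/2)=2^d\theta+O(\varepsilon')$. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$. ∎

## 5 Practical Considerations

Our results are asymptotic. The exponents are large and have not been optimized, and we do not claim that $\mathcal E$ competes with the heuristics in [2, 16, 18] on devices with 64 or 128 stages. The results show instead that, in our model, the cost of an attack cannot grow exponentially with the size of a usable XOR PUF.

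This bears on several countermeasures. More precise arbiters increase $M$, and so does voting within the chains, by the square root of the number of votes. Both make room for more chains, as intended in [20]. However, as long as $M$ and the number of votes are polynomial, so is the cost of the attack. A final vote only changes the factor $r$ in (1). Public invertible input transformations can make it impossible to query nearby points in all chains at once, but $\mathcal E$ never needs to do so. It crosses challenges in the coordinates of one chain, and Lemma 5 handles the other chains for arbitrary bijections.

The assumptions also mark what we have not proved. Protocols that forbid chosen or repeated challenges are not covered, and neither are input transformations that are secret or hard to invert. Condition (A1) excludes perfectly noiseless arbiters, and (A2) excludes arbiters that output a fair coin on a whole interval of delay differences. We do not treat systematic delay biases or feed-forward loops within a chain. Finally, for a general combiner, Theorem 1 provides only a list. Predicting the responses still requires matching its entries to the inputs of the combiner, which we do only for combiners of bounded degree.

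## 6 Conclusion

We have shown that, with Gaussian delays and chosen, repeatable challenges, graded metastability reveals the delay vectors of all exposed races of an admissible composition, up to a list of polynomial size. The proof combines a test on four challenges, a negative moment bound that holds for every combiner, and a constant bound on the dimension of the remaining ambiguity. As a consequence, the polynomial time learnability of a single chain established in [6] extends to XOR arbiter PUFs with $O(M\log n)$ chains. In the strongly admissible range and without a final vote, it also extends to the Interpose PUF, up to a constant multiple of the device's own error rate.
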